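# A birthday inequality for every monotone coincidence-based test, and its exact range

Claude

*Autonomous unpublished manuscript*

***Abstract*— For how many independent samples $N$ does the uniform distribution on $m$ bins produce the fewest coincidences, no matter how coincidences are counted? We show that for $N\le m+1$, a uniform sample and a sample from any distribution $p$ on the same bins may be coupled so that any two observations that coincide in the first also coincide in the second. In this range every uniformity test that is monotone in the coincidences is exactly unbiased. This includes Paninski's singleton test, to which majorization theory does not apply. For all sufficiently large $m$ we find the exact range: when $N>m$, the coupling exists for every $p$ if and only if the uniform distribution maximizes the probability of seeing $m-1$ singletons. The largest such $N$ is then $m+J-1$ or $m+J$, where $J!\le m<(J+1)!$.**

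***Index Terms*— Hypothesis testing, birthday problem, stochastic order, random partitions.**

## Introduction

Draw $N$ i.i.d. samples from a distribution $p$ on $m\ge2$ bins. Their *pattern* $\Pi$ is the partition of $\{1,\dots,N\}$ in which two indices share a block when the samples share a bin. Call a function $f$ on partitions *increasing* if merging two blocks never decreases it. Writing $u$ for the uniform distribution, we ask when

$$E_pf(\Pi)\ge E_uf(\Pi)\quad\text{for all }p\text{ and all increasing }f.\tag{1}$$

By the theorem of Strassen (1965), two laws on a finite partially ordered set are ordered on all increasing functions exactly when they admit an ordered coupling. So (1) says that we may construct i.i.d. samples $X_i\sim u$ and i.i.d. samples $Y_i\sim p$ on one space, with

$$X_i=X_j\ \Longrightarrow\ Y_i=Y_j\qquad\text{for all }i,j.$$

Since $f$ may ignore a sample, (1) passes from $N$ to $N-1$. Let $N^*(m)$ be the largest $N$ for which it holds.

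The question comes from (Paninski, 2008), where uniformity is rejected when $K_1$, the number of bins sampled exactly once, is small. That analysis rests on the inequality $E_pK_1\le E_uK_1$, which is the case $f=-K_1$ of (1). Later work gives asymptotic error exponents for this test and its competitors (Huang and Meyn, 2013; Gupta and Price, 2022), and extends the moment bounds to all $N<m$ (Du et al., 2026). Results on the missing mass show that the inequality between the means lasts until $N=m+(1+o(1))\sqrt{2m}$ (Berend and Kontorovich, 2012). None of this orders the tail probabilities of $K_1$ in finite samples.

Several other cases of (1) are known. The classical birthday inequality treats the event that some coincidence occurs (Bloom, 1973; Munford, 1977). Schur-convex functions of the bin counts satisfy (1) for all $N$ (Rinott, 1973); for applications of this type of ordering to testing, see (Cohen and Sackrowitz, 1975; Diakonikolas et al., 2018). But $-K_1$ is not Schur-convex: the counts $(5,0),(4,1),(3,2)$ give $K_1=0,1,0$. Fadnavis (2011; 2015) treats the event that some edge of a fixed graph joins coinciding samples, for claw-free graphs and for $m$ large relative to the maximum degree. The same event, with an arbitrary graph, $N\le m$, and $p$ uniform on $m-1$ bins, gives the chromatic polynomial inequality by which Dong (2000) settled the "shameful conjecture."

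We first prove (1) for all $N\le m+1$, by a short argument that contains Dong's inequality at integer arguments. Next we give an example that breaks (1) about $\log m/\log\log m$ samples later. Finally, we show that for large $m$ the event in this example is the only obstruction. Thus $K_1$ is extremal: for large $m$, if the singleton test is unbiased at every threshold, then so is every monotone coincidence-based test.

## Lower bound

We will move $p$ to $u$ by transfers of mass, as in the usual proofs of the birthday inequality, but the recipient will always be a *lightest* bin. Some restriction is needed: with five samples and $p_1+p_2=1$, the mean $E_pK_1=5p_1p_2(1-3p_1p_2)$ is not largest at $p_1=p_2$.

For a partition $\rho$ of some of the samples, $|\rho|$ is its number of blocks. We write $\rho+S$ and $\rho-S$ for adding and removing a block; adding an empty block has no effect. A singleton block $\{j\}$ is written $j$. If $A,B$ are disjoint and nonempty and $\rho$ partitions the remaining samples, define the *increment*

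$$D(A,B\mid\rho)=f(\rho+(A\cup B))-f(\rho+A+B).$$

We say that it *starts at* $\rho+A+B$. All increments of an increasing $f$ are nonnegative. Note that $f$ is defined even on partitions with more than $m$ blocks. These are never observed, but they will be useful.

Let $p_1=a>0$ be the smallest mass, let $p_2=(1+\gamma)a$, and put $w_i=p_i/a\ge1$. A *placement* of a partition $\tau$ assigns its blocks to distinct bins among $3,\dots,m$. Its weight is the product, over the samples in $\tau$, of the $w_i$ of their bins. Let $W(\tau)$ be the total weight of all placements, and set

$$R(\rho)=W(\rho)+\sum_{S\in\rho}W(\rho-S),\qquad C_k(\rho)=kR(\rho)-\sum_{S\in\rho}|S|\,W(\rho-S).$$

Thus $R(\rho)$ is the total weight when bin 1 may be used as well.

**Lemma 1.** *For any function $f$, regarding $E_pf$ as a homogeneous polynomial in $p$,*

$$\Big(\frac{\partial}{\partial p_2}-\frac{\partial}{\partial p_1}\Big)E_pf=a^{N-1}\sum_{A,B,\rho}\gamma^{|B|}\,C_{|A|}(\rho)\,D(A,B\mid\rho),$$

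*where the pair $(A,B)$ is ordered.*

*Proof:* Let $S$ and $T$ be the possibly empty sets of samples in bins 1 and 2, and $\tau$ the pattern of the others. The left side is

$$a^{N-1}\sum_{S,T,\tau}\Big(|T|(1+\gamma)^{|T|-1}-|S|(1+\gamma)^{|T|}\Big)W(\tau)f(\tau+S+T).$$

Expanding over the splittings of $T$ into possibly empty sets $A,B$ gives

$$a^{N-1}\sum_{S,A,B,\tau}(|A|-|S|)\,\gamma^{|B|}\,W(\tau)\,f(\tau+S+(A\cup B)).$$

The same sum with $f(\tau+S+A+B)$ as its last factor is zero, because exchanging $S$ and $A$ changes its sign. Subtract that sum. The terms with $A$ or $B$ empty vanish, and collecting the others by $\rho=\tau+S$ gives the claim. □

Put $v(\rho)=m-1-|\rho|$. If $v(\rho)<0$ then $R(\rho)=C_k(\rho)=0$, and we discard such terms. If $v(\rho)=0$ then $W(\rho)=0$.

We will use two consequences of $w_i\ge1$. First, $W$ depends only on the block sizes and is nondecreasing in each. Second, a placement of $\rho-S$ leaves $v(\rho)$ bins vacant, so

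$$W(\rho)\ge v(\rho)\,W(\rho-S).\tag{2}$$

**Lemma 2.** *If $\rho$ covers $r$ samples, then*

$$C_k(\rho)\ge\Big(k-\frac r{m-1}\Big)R(\rho).$$

*Proof:* List $m-1$ pairs of sizes and weights: $(|S|,W(\rho-S))$ for each $S\in\rho$, and $v(\rho)$ copies of $(0,W(\rho)/v(\rho))$. The sizes sum to $r$ and the weights to $R(\rho)$. By the two facts above, the weights are nonincreasing in the sizes. Chebyshev's sum inequality gives $\sum_S|S|W(\rho-S)\le rR(\rho)/(m-1)$. □

**Theorem 3.** *If $N\le m+1$, then (1) holds.*

*Proof:* In Lemma 1, $\rho$ covers at most $N-2\le m-1$ samples, so every coefficient is nonnegative by Lemma 2.

By continuity, assume that all $p_i>0$. We level $p$ in steps $L=1,\dots,m-1$. Before step $L$, the $L$ lightest bins have equal mass. During the step they receive mass at equal rates from the next lightest bin, until all $L+1$ agree. The recipients are lightest bins throughout, so $E_pf$ never increases. The last step ends at $u$. □

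We also obtain a finite-sample bound on the power. For even $m$, let $q_\epsilon$ put mass $(1+\epsilon)/m$ on half of the bins and $(1-\epsilon)/m$ on the rest. Up to relabeling, this is the alternative used in Paninski's lower bound.

**Corollary 4.** *Consider any test whose rejection probability $f(\Pi)$ is increasing. If $N\le m+1$, its power against every $p$ is at least its size. If $m$ is even, $N\le m/2+1$, and $0<\epsilon<1$, then*

$$E_{q_{\epsilon/2}}f\ \le\ \inf_{\|p-u\|_1>\epsilon}E_pf\ \le\ E_{q_\epsilon}f.$$

*Proof:* The first claim is Theorem 3, and the right inequality follows by continuity. For the left one we average over halves, as Diakonikolas et al. (2018) do for convex statistics.

Sort $p$ in decreasing order. The partial sums of $p_i-1/m$ are concave, vanish at both ends, and have maximum above $\epsilon/2$. So the heavier half has mass $(1+\delta)/2$ with $\delta\ge\epsilon/2$. Condition on which samples fall in one half and on the values of the others. Theorem 3, on $m/2$ bins, shows that making that half uniform does not increase $Ef$. Doing this for both halves gives $E_pf\ge E_{q_\delta}f$. By Lemmas 1 and 2, $E_{q_\delta}f$ is nondecreasing in $\delta$. □

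The factor of two cannot be improved as $\epsilon\to0$. Let $f$ indicate that all samples coincide, and let $p$ be uniform on just under $(1-\epsilon/2)m$ bins. As $m,N\to\infty$, we have $m(E_pf)^{1/N}\to1+\epsilon/(2-\epsilon)$, while $m(E_{q_\delta}f)^{1/N}\to1+\delta$.

## Upper bound

From now on $N=m+d$ with $d\ge1$. Call a pattern a *hook* if it has $m-1$ singletons and one block of size $d+1$. The pattern is a hook exactly when $K_1\ge m-1$, and

$$P_p(K_1\ge m-1)=\frac{N!}{(d+1)!}\prod_ip_i\sum_ip_i^d.$$

The indicator of $K_1<m-1$ is increasing. Writing $\theta_i=mp_i$, we see that (1) requires

$$\prod_i\theta_i\cdot\frac1m\sum_i\theta_i^d\le1\qquad\text{for all }p.\tag{3}$$

Define the integer $J$ by $J!\le m<(J+1)!$, so that $J\sim\log m/\log\log m$.

**Theorem 5.** *Condition (3) holds if $d\le J-1$. For all sufficiently large $m$, it fails if $d\ge J+1$, so that $N^*(m)\le m+J$. For such $m$, moreover, (3) implies $d!\le2m/\sqrt J$.*

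*Proof:* Suppose that $(d+1)!\le m$. For $z>-1$,

$$(1+z)\big((1+z)^d-1-dz\big)\le(d+1)!\,(e^z-1-z).$$

For $z\ge0$ this follows by comparing Taylor coefficients. For $z<0$, the left side is at most $\binom d2z^2$, while $e^z-1-z\ge z^2/3$. Now put $z_i=\theta_i-1$, so that $\sum_iz_i=0$. If all $\theta_i>0$, then

$$\frac1m\sum_i\theta_i^d-1\le\sum_i\Big(\frac{e^{z_i}}{\theta_i}-1\Big)\le\prod_i\frac{e^{z_i}}{\theta_i}-1=\frac1{\prod_i\theta_i}-1,$$

since each $e^{z_i}/\theta_i\ge1$. This proves (3).

In the other direction, take

$$p=\Big(\frac{d+1}N,\frac1N,\dots,\frac1N\Big).$$

(Distributions of this shape appear in (Berend and Kontorovich, 2012). For $m=2$ this is Helleloid's example, reported in (Fadnavis, 2011).) The left side of (3) is at least

$$\frac{(d+1)^{d+1}}m\Big(\frac mN\Big)^N\ge\frac{d!\sqrt{d+1}}m\,e^{-d^2/m},\tag{4}$$

by $n!\le n^{n+1/2}e^{1-n}$. For $d=J+1$ and large $m$ this exceeds one. Since the $\theta_i$ have mean one, $\sum_i\theta_i^d$ is nondecreasing in $d$, so (3) fails for larger $d$ too. The last claim follows from (4) if $d=J$, and from $d!\le m/J$ if $d<J$. □

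For example, with $m=365$ the coupling exists for 366 people by Theorem 3. It does not exist for 371, where the left side of (4) exceeds 5.

## A matching lower bound

We now show that (3) is also sufficient when $m$ is large. Some coefficients in Lemma 1 are negative when $d\ge2$. We will integrate over a whole leveling step and then remove the negative terms using linear relations among the increments.

Fix step $L$, and let $\bar a$ be the common mass at its end. The $L$ light bins, including bin 1, have mass $a=\bar at$, where $t$ runs from some $t_0>0$ to 1. Bin 2 is the donor, so

$$\gamma=(L+1)(1-t)/t.$$

Each $w_i$ with $i\ge3$ is either 1 or a constant multiple of $1/t$. Put $d\nu=L\bar a\,a^{N-1}dt$ on $[t_0,1]$. By Lemma 1, the decrease in $Ef$ during the step is

$$\Delta(f)=\sum_{A,B,\rho}D(A,B\mid\rho)\int\gamma^{|B|}C_{|A|}(\rho)\,d\nu.\tag{5}$$

We abbreviate $\langle h\rangle=\int\gamma h\,d\nu$.

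**Lemma 6.** *Let $h\ge0$ be bounded on $[t_0,1]$, and let $l\ge1$ be an integer.*

*(a) If $t^{N-L-l}h$ is nondecreasing, then $\int\gamma^lh\,d\nu\le2\,l!\,\langle h\rangle$.*

*(b) If $t^{N-3}h$ is nondecreasing, then $\langle h\rangle\le2\langle th\rangle$.*

*(c) For each term of (5), $\int_{\{C_1(\rho)\le0\}}\gamma^{|B|}R(\rho)\,d\nu\le2\,|B|!\,\langle R(\rho)\rangle$.*

*Proof:* Suppose that $\phi$ changes sign at most once on $(0,1)$, from negative to positive, and that $\int_0^1\phi\ge0$. Then $\int_0^1\phi g\ge0$ for every nonnegative nondecreasing $g$. Extend $h$ by zero to $(0,t_0)$.

For (a), take $\phi=(2\,l!\,\gamma-\gamma^l)t^{L+l-1}$. Its integral is nonnegative because

$$\frac{\int_0^1\gamma^lt^{L+l-1}dt}{\int_0^1\gamma\,t^{L+l-1}dt}=\frac{l!\,(L+1)^{l-1}}{L(L+1)\cdots(L+l-2)}\le2\,l!.$$

For (b), take $\phi=(2t-1)\gamma t^2$, whose integral is zero.

For (c), let $\rho$ cover $r$ samples and put $Q(t)=t^rR(\rho)$. This is a polynomial with nonnegative coefficients, in which the exponent of $t$ counts the samples placed in the light bins. By symmetry among those bins,

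$$\frac{tQ'(t)}{Q(t)}=L\,\frac{\sum_S|S|W(\rho-S)}{R(\rho)}=L\Big(1-\frac{C_1(\rho)}{R(\rho)}\Big).$$

The left side is nondecreasing, since $\log Q$ is convex in $\log t$. So $\{C_1(\rho)\le0\}$ is a final segment of $[t_0,1]$, possibly empty, on which $Q/t^L$ is nondecreasing. Apply (a) with $l=|B|$ and $h=R(\rho)1\{C_1(\rho)\le0\}$, noting that $t^{N-L-l}R(\rho)=t^{|A|}Q/t^L$. □

The next lemma isolates the negative part of the terms that merge two singletons. Let $\rho$ cover $N-2$ samples, with $v=v(\rho)\ge1$. Put

$$s=v+2d,\qquad\eta_v=2d/s,$$

and call $S\in\rho$ *active* if $|S|\ge2$ and $W(\rho)\le sW(\rho-S)$.

**Lemma 7.** *For such $\rho$,*

$$C_1(\rho)\ge\frac{\eta_v}2W(\rho)-\eta_v\sum_{S\text{ active}}(|S|-1)W(\rho-S),\tag{6}$$

*and for each active $S$,*

$$\eta_vW(\rho-S)\le\frac{4d}mR(\rho-S).\tag{7}$$

*Proof:* We have $C_1(\rho)=W(\rho)-\sum_S(|S|-1)W(\rho-S)$, and

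$$\sum_{S\in\rho}(|S|-1)=v+d-1.\tag{8}$$

An active block has $(1-\eta_v)W(\rho-S)\le W(\rho)/s$ by (2). An inactive block of size at least two has $W(\rho-S)\le W(\rho)/s$ by definition. Since $1-(v+d-1)/s\ge\eta_v/2$, we obtain (6).

For (7), put $\tau=\rho-S$ and let $x$ be a singleton of $\tau$. Draw a placement of $\tau$ with probability proportional to its weight, and let $w$ be the weight of the bin holding $x$. Putting $S$ in that bin and moving $x$ to a vacant bin shows that $W(\rho)\ge vW(\tau)E(w)$. Hence $E(w)\le s/v$. Deleting $x$ instead, and using Jensen's inequality, gives

$$W(\tau-x)=\frac{W(\tau)E(1/w)}{v+1}\ge\frac{W(\tau)}{2s}.$$

By (8), $\tau$ has at least $m-2s$ singletons. Therefore $R(\tau)\ge W(\tau)\big(1+\frac{m-2s}{2s}\big)=\frac m{2s}W(\tau)$. □

**Theorem 8.** *For all sufficiently large $m$ and all $N=m+d>m$, the following are equivalent:*

*(i) inequality (1) holds;*

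*(ii) $P_p(K_1\le c)\ge P_u(K_1\le c)$ for all $p$ and all thresholds $c$;*

*(iii) condition (3) holds.*

*In particular, $N^*(m)\in\{m+J-1,\ m+J\}$ for all sufficiently large $m$.*

*Proof:* Clearly (i) implies (ii), and (ii) with $c=m-2$ is (iii). Assume (iii). By Theorem 3 we may take $d\ge2$, and by Theorem 5,

$$d\le\log m,\qquad d!=o(m).$$

All asymptotic bounds below are as $m\to\infty$, uniformly in $d$, $p$, and the leveling step.

Call an increment *simple* if $A$ and $B$ are both singletons, *mixed* if exactly one is, and *virtual* if $v(\rho)=0$. We combine the two orders of each mixed increment, and keep those of a simple increment separate. It suffices to rewrite (5), identically in $f$, as a combination of nonvirtual increments with nonnegative coefficients. When a rewriting subtracts a multiple of an increment, we call that multiple a *charge* to the increment.

**1) Initial coefficients.** Lemma 2 gives $C_k\ge(k-1-d/m)R$ for every term. So the terms with $|A|,|B|\ge2$ have nonnegative coefficients.

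A mixed increment $D(A,j\mid\rho)$ with $|A|=k\ge2$ has coefficient

$$\psi=\langle C_k(\rho)\rangle+\int\gamma^kC_1(\rho)\,d\nu.\tag{9}$$

If $k\ge d$, the last integral is nonnegative by Lemma 2. If $k<d$, Lemma 6(c) bounds it below by $-(2d\,k!/m)\langle R(\rho)\rangle$, and

$$\frac{2d\,k!}m\le(k-1)\frac{4\,d!}{(d-1)m}=(k-1)\,o(1/d).$$

In either case,

$$\psi\ge\big(1-o(1/d)\big)(k-1)\langle R(\rho)\rangle.\tag{10}$$

**2) Removing the virtual increments.** These start at partitions $\sigma$ with $m+1$ blocks. Since $\Delta(f)$ does not depend on $f(\sigma)$, we may replace $f(\sigma)$ in (5) by any number.

Let a superscript $xy$ denote merging the blocks that contain $x$ and $y$. We replace $f(\sigma)$ by the average of $f(\sigma^{xy})$ over ordered pairs of distinct singletons of $\sigma$. There are at least $m+2-d$ singletons, and so at least $m^2/2$ pairs.

The simple increments starting at $\sigma$ have equal coefficients, so they now cancel. For any other increment $D(A,B\mid\rho)$ starting at $\sigma$, put $T=A\cup B$ and $\pi=\rho+T$. The increment becomes the average of

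$$\big[f(\pi^{xy})-f(\sigma^{xy})\big]-\big[f(\pi^{xy})-f(\pi)\big].$$

Both brackets are nonvirtual increments. The first receives a nonnegative coefficient, by step 1. The second starts at $\pi$, has $v=1$, and is charged. To bound the charges, note that $W(\rho)=0$. Hence $C_1(\rho)\le0$ throughout the step, and $R(\rho)\le mW(\rho-y)$ for any singleton $y$ of $\rho$.

A mixed increment $D(T,y\mid\rho')$, with $\rho'=\pi-T-y$, is charged when $\{A,B\}=\{T\setminus x,\,x\}$. There are at most $d+1$ choices of $x$ and two orders of $x,y$. By (9), each virtual coefficient involved is at most $d\langle R(\pi-T)\rangle\le dm\langle R(\rho')\rangle$. The total charge is therefore

$$O(d^2/m)\,\langle R(\rho')\rangle.\tag{11}$$

Now take a simple increment $D(x,y\mid\rho')$, with $\rho'=\pi-x-y$. Use $C_k\le kR$, Lemma 6(c), and the bound $\sum|A|\,|B|!\le3\,|T|!$, where the sum is over the ordered splittings of $T$. The charge is at most

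$$\frac{12}m\sum_{T\in\pi,\ |T|\ge3}|T|!\,\langle W(\pi-T-x)\rangle.\tag{12}$$

Here $\sum_{T\in\pi}(|T|-1)=d$. If $\pi$ is not a hook, then every $|T|\le d$, so the factorials in (12) sum to at most $2\,d!$. Since $W(\pi-T-x)\le W(\rho')$, the charge is $o(1)\langle W(\rho')\rangle$.

If $\pi$ is a hook, then $W(\rho')/W(\pi-T-x)$ is the mean of $w_3^d,\dots,w_m^d$. This is at least the mean $\omega(t)$ of $w_3,\dots,w_m$, which is nonincreasing in $t$. So the charge is again $o(1)\langle W(\rho')\rangle$, provided that $\omega(1)\ge d$.

**3) Removing the negative parts of the simple increments.** We work at fixed $t$ and omit the common factor $\gamma\,d\nu$. By (6), each nonvirtual simple term in (5) splits into an increment $D(i,j\mid\rho)$ with coefficient at least $\eta_vW(\rho)/2$, and the terms

$$-\eta_v(|S|-1)W(\tau)\,D(i,j\mid\tau+S),\qquad S\text{ active},\quad\tau=\rho-S.$$

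If $|S|\le m^{2/3}$, we substitute in such a term the identity

$$D(i,j\mid\tau+S)=D(S,j\mid\tau+i)+D(S\cup j,\,i\mid\tau)-D(S,\{i,j\}\mid\tau).\tag{13}$$

If $|S|>m^{2/3}$, we substitute the average over $x\in S$, with $S'=S\setminus x$, of the identity

$$D(i,j\mid\tau+S)=D(S',x\mid\tau+\{i,j\})+D(i,j\mid\tau+S'+x)-D(S',x\mid\tau+i+j).\tag{14}$$

In the second case (8) gives $v-1\ge m^{2/3}/2$. All the increments introduced are therefore nonvirtual.

The last increment in each identity receives a positive coefficient. This leaves four kinds of charges. Write a charged mixed increment as $D(A,y\mid\rho')$, with $|A|=k$.

- The first term of (13) charges it at most once for each singleton $i$ of $\rho'$. The total is at most
$$\eta_1(k-1)\sum_iW(\rho'-i)\le\frac{2d}{2d+1}(k-1)R(\rho').$$

- The second term of (13) charges it at most once for each $j\in A$, and only if $k-1\le m^{2/3}$. By (7), the total is at most
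$$k(k-2)\frac{4d}mR(\rho')\le4d\,m^{-1/3}(k-1)R(\rho').$$

- The first term of (14) charges it at most $2W(\rho'-\{i,j\})$ for each block $\{i,j\}$ of $\rho'$, and only if $k+1>m^{2/3}$. The total is at most
$$2R(\rho')=O(m^{-2/3})(k-1)R(\rho').$$

- The second term of (14) charges a simple increment $D(i,j\mid\rho')$ with $v'=v(\rho')=v-1\ge m^{2/3}/2$. There are at most $N$ choices of $x$ and, by (8), $O(v'm^{-2/3})$ choices of $S'$. Applying (2) twice, each choice costs at most $\eta_vW(\tau)\le\eta_{v'}W(\rho')/v'^2$. The total is
$$O(m^{-1/3})\,\eta_{v'}W(\rho').$$

**4) Adding up.** Integrate these bounds and combine them with (10) and (11). Every nonvirtual mixed increment retains a coefficient of at least

$$\Big(\frac1{2d+1}-o(1/d)\Big)(k-1)\langle R(\rho')\rangle\ge\frac{\langle R(\rho')\rangle}{4d}.\tag{15}$$

Every nonvirtual simple increment retains at least $(1/2-o(1))\eta_v\langle W(\rho')\rangle$, with $v=v(\rho')$, less the charge (12). That charge occurs only when $v=1$, and $\eta_1\ge4/5$.

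If $\omega(1)\ge d$, all coefficients are now nonnegative and we are done. Assume therefore that $\omega(1)<d$, which implies $\omega(t)\le d/t$. The only coefficients still in doubt belong to simple increments starting at hooks.

**5) Removing the mixed increments at hooks.** Our operations commute with permutations of the samples. So the mixed increments starting at hooks share one coefficient $\beta\ge0$.

Every increment added with a positive sign so far starts at a pattern with a block of size two or of size greater than $d+1$. A hook has neither, so $\beta$ is at most its initial value (9).

Write $W_2,R_2$ for the values of $W,R$ on $m-2$ singletons, and $R_3$ for the value of $R$ on $m-3$ singletons. Since $W_2=(m-2)!\prod_{i\ge3}w_i$ is proportional to $t^{-(m-1-L)}$, Lemma 6(a) gives

$$\beta\le(d+1)\langle R_2\rangle+2(d+1)!\,\langle W_2\rangle.$$

Put $z=\sum_{i\ge3}1/w_i$, so that $z\ge(m-2)/\omega\ge(m-2)t/d$. Summing over the bins left vacant, and using $1/w_i\le1$, we find

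$$R_2=(1+z)W_2,\qquad R_3\ge\frac{(1+z)z}{2(m-2)}W_2.$$

Thus $tW_2\le dR_2/(m-2)$ and $tR_2\le2dR_3$. Both $t^{m-2}W_2$ and $t^{m-2}R_2$ are nondecreasing, so Lemma 6(b) applies to $W_2$ and $R_2$. Since $d!\le m$, it yields

$$\beta=O(d^2)\langle R_2\rangle=O(d^3)\langle R_3\rangle.$$

Now solve (13) for $D(S,j\mid\tau+i)$, with $S$ the large block of the hook, and average over the $m-2$ choices of $i$. This replaces each mixed increment at a hook by terms with nonnegative coefficients, together with charges to the increments $D(S\cup j,\,i\mid\tau)$. Each of these is charged

$$\frac{(d+2)\beta}{m-2}=O(d^4/m)\langle R_3\rangle,$$

which (15) covers.

**6) The last coefficient.** The only increments starting at hooks are now the simple ones. By symmetry they share one coefficient $\alpha$, and every other coefficient is nonnegative.

Apply our identity to $f_0=1-1\{\text{hook}\}$. A nonvirtual increment of $f_0$ is one if it starts at a hook and zero otherwise. So $\Delta(f_0)$ is a positive multiple of $\alpha$. It remains to check that the probability of a hook at the end of the step is at least its value at the start.

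Let $U$ and $V$ be the product and the sum of $d$-th powers of the $L+1$ moving masses at the start of the step. Let $U',V'$ be their values at the end. Let $H$ be the sum of $d$-th powers of the other masses, so that $H\ge H_0=(m-L-1)\bar a^d$. Apply (3), by homogeneity, with all the other masses replaced by $\bar a$. This gives

$$U(V+H_0)\le U'(V'+H_0).$$

Also $U\le U'$, by the inequality of arithmetic and geometric means. Adding $U(H-H_0)\le U'(H-H_0)$ gives $U(V+H)\le U'(V'+H)$, as required.

Hence $\alpha\ge0$, and $\Delta(f)\ge0$ for every increasing $f$. Summing over the leveling steps proves (i). The value of $N^*(m)$ then follows from Theorem 5. □

We have not computed how large $m$ must be in Theorem 8; Theorem 3 and Corollary 4 have no such restriction. Note also that the hook event is exponentially rare. Theorem 8 locates the first $N$ at which some monotone test becomes biased, and a test of a conventional size may remain unbiased somewhat longer.
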